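# A Short Proof of the Ehrenfeucht–Mycielski Theorem on k-Continuous Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $1\leqslant k\leqslant m$, and let $f$ be a function, with any range, defined on a set $X\subseteq\{0,1\}^m$. A set $I$ of coordinates is a *certificate* of $x\in X$ if every $z\in\{0,1\}^m$ which agrees with $x$ on $I$ belongs to $X$ and satisfies $f(z)=f(x)$. The function $f$ is *regular $k$-continuous* if each point of $X$ has a certificate with at most $k$ elements. In the language of Ehrenfeucht and Mycielski [4], every level set of $f$ is then a union of $k$-cylinders. When $X$ is the whole cube, this is the same as their $k$-continuity.

The function *depends* on the $i$th variable if it takes different values at two points of $X$ which differ in that coordinate alone. Write $\varphi(k)$ for the greatest number of variables on which a two-valued regular $k$-continuous function can depend. Write $\varphi_0(k)$ for the same maximum taken over those functions which are defined on a whole cube and depend on all their variables. The main theorem of [4] is Theorem 15, and in the sharpened form of Note 6 of that paper it reads

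$$2k+\binom{2k}{k}\leqslant\varphi_0(k+1)\leqslant\varphi(k+1)\leqslant(2k+1)\binom{2k}{k}.\tag{1}$$

(The sampling estimates in the earlier sections of [4] are union bounds independent of (1), and we leave them aside.)

The difficulty lies in the last inequality. We shall prove it by choosing one maximal set of coordinates and counting the points of a subcube. The argument works directly with $f$, uses no lemma, and yields the better bound $\frac32\cdot4^k$.

Section 2 contains this argument. In Section 3 we read off (1), and in Section 4 its companion for collections of sets. No cited result is used in the proofs. Earlier proofs, the ideas we owe to them, and the sharper bounds now known are discussed in Remarks 2–4.

## 2. A General Theorem

THEOREM 1. *For every regular $k$-continuous function $f$ there is a set $S$ of at most $\frac38\cdot4^k$ coordinates such that $f(x)=f(y)$ whenever $x,y\in X$ agree on $S$.*

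*Proof.* Say that $S$ *decides* $z\in\{0,1\}^m$ if $f$ takes at most one value at the points of $X$ which agree with $z$ on $S$. Every superset of $S$ then decides $z$ too. Let $p(S)$ be the proportion of the cube decided by $S$. Choose a maximal set $S$ satisfying

$$\operatorname{card}(S)\leqslant\tfrac38\cdot4^k\,p(S).\tag{2}$$

This is possible because the empty set satisfies (2), and $S$ has the required size because $p(S)\leqslant1$.

Suppose that $x,y\in X$ agree on $S$ but $f(x)\neq f(y)$. Take certificates $I$ of $x$ and $J$ of $y$, each with at most $k$ elements, and put

$$T=S\cup I\cup J,\qquad s=\operatorname{card}(I-S),\qquad t=\operatorname{card}(J-S).$$

Let $z$ agree with $x$ on $I\cup(J\cap S)$. Then $f(z)=f(x)$, and $T$ decides $z$. But $S$ does not: $z$ already agrees with $y$ on $J\cap S$, so changing it on $J-S$ produces a point with value $f(y)$. At most $2k-t$ coordinates of $z$ were prescribed, so these points fill a proportion at least $2^t4^{-k}$ of the cube. Exchanging $x$ and $y$ gives a further proportion at least $2^s4^{-k}$, disjoint from the first since there the value is $f(y)$. Hence

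$$p(T)-p(S)\geqslant(2^s+2^t)\,4^{-k}.\tag{3}$$

The points $x$ and $y$ differ at some coordinate of $I\cap J$, for otherwise one point would agree with $x$ on $I$ and with $y$ on $J$. This coordinate is outside $S$. Therefore

$$0<\operatorname{card}(T)-\operatorname{card}(S)\leqslant s+t-1\leqslant\tfrac38(2^s+2^t),\tag{4}$$

since $n-\frac12\leqslant\frac38\cdot2^n$ for $n=1,2,\dots$. By (3) and (4) the larger set $T$ also satisfies (2), a contradiction. Q.E.D.

*Remark 1.* The same proof applies when the set of coordinates is infinite. One considers only finite sets $S$. Whether $S$ decides $z$ depends only on $z\upharpoonright S$, so $p(S)$ is a proportion in $\{0,1\}^S$, and the count giving (3) takes place in $\{0,1\}^T$. A maximal $S$ exists because (2) bounds its size.

## 3. Two-Valued Functions

THEOREM 2. *The inequalities* (1) *hold for every $k\geqslant0$. Moreover, $\varphi_0(k+2)\geqslant2k+4\binom{2k}{k}$.*

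The additional inequality is Theorem 17A of [4]. Since $\varphi_0\leqslant\varphi$ by definition, it is enough to prove Corollary 3 and the cases $l=1,2$ of Proposition 4.

COROLLARY 3. $\varphi(k+1)\leqslant\lfloor\frac32\cdot4^k\rfloor\leqslant(2k+1)\binom{2k}{k}$ *for $k\geqslant0$.*

*Proof.* The set $S$ of Theorem 1 contains every variable on which $f$ depends, and this gives the first inequality. The second is an equality for $k=0$ and $k=1$. From then on, passing from $k$ to $k+1$ multiplies its left side by $4$ and its right side by $4+2/(k+1)$. Q.E.D.

The lower bounds come from the constructions of [4, Proposition 17 and Theorem 17A], which we merely combine into one.

PROPOSITION 4. $\varphi_0(k+l)\geqslant2k+l^2\binom{2k}{k}$ *for $k\geqslant0$ and $l\geqslant1$.*

*Proof.* Take a set $K$ of $2k$ coordinates and, for each $k$-element set $E\subseteq K$, a separate $l\times l$ array $Q_E$ of further coordinates. Let $f(x)$ be the majority value of $x$ on $K$, if there is one. In case of a tie let $E=\{i\in K: x_i=1\}$, and put $f(x)=1$ if $x$ equals $1$ throughout some row of $Q_E$, and $f(x)=0$ otherwise.

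If there is no tie, any $k+1$ coordinates of the majority form a certificate. If there is a tie and $f(x)=1$, take $E$ together with a row of ones in $Q_E$. If there is a tie and $f(x)=0$, take $K-E$ together with one zero from each row of $Q_E$. In these two cases a point agreeing with $x$ on the chosen $k+l$ coordinates has either the same tie or a majority for $f(x)$, and either way its value is $f(x)$. So $f$ is $(k+l)$-continuous.

Now let $x$ equal $1$ exactly on some $k$-element set $E\subseteq K$ and on one row of $Q_E$. Then $f(x)=1$, and changing any of these ones to zero makes the value $0$. Every coordinate occurs among the ones of such an $x$, so $f$ depends on all its variables. Q.E.D.

## 4. Intersecting Collections of Sets

Consider collections $\mathbf A$ and $\mathbf B$ of $k$-element sets such that each member of $\mathbf A$ meets each member of $\mathbf B$. A *kernel* is a set which meets all the intersections $A\cap B$ with $A\in\mathbf A$ and $B\in\mathbf B$. Let $\kappa(k)$ be the least number such that a kernel of at most that size always exists. Its finiteness is due to Calczyńska-Karlowicz [3]. By the second inequality of Corollary 3, the next statement contains Theorem 24 of [4] and its improvements in Notes 3 and 6 of that paper.

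THEOREM 5. *For $k\geqslant0$ and $l\geqslant1$,*

$$\kappa(k+1)\leqslant\lfloor\tfrac32\cdot4^k\rfloor\qquad\text{and}\qquad\kappa(k+l)\geqslant2k+l^2\binom{2k}{k}.$$

*Proof.* Given such collections of $(k+1)$-element sets, use the elements of their members as coordinates. Put $f(x)=1$ if $x$ equals $1$ throughout some $A\in\mathbf A$, and $f(x)=0$ if $x$ equals $0$ throughout some $B\in\mathbf B$. Leave $f$ undefined elsewhere. The two cases exclude each other, and $f$ is regular $(k+1)$-continuous. Take $S$ from Theorem 1 (with Remark 1 if the collections are infinite). For any $A\in\mathbf A$ and $B\in\mathbf B$, the characteristic functions of $A$ and $A-B$ receive the values $1$ and $0$, and they differ exactly on $A\cap B$. Hence $S$ is a kernel.

The lower bound follows the example of F. Yao given in [4]. With $K$ and $Q_E$ as above, let $\mathbf A$ consist of the unions of $E$ with a row of $Q_E$, and $\mathbf B$ of the unions of $K-E'$ with a column of $Q_{E'}$. Two such sets meet in one cell of $Q_E$ if $E=E'$, and in the nonempty set $E-E'$ otherwise. Each cell, and each element of $K$, is by itself one of these intersections and so belongs to every kernel. Q.E.D.

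*Remark 2.* The proof of the upper bound in [4] has three stages: the identity $\varphi=\kappa$, a partition of a minimal kernel into $2k+1$ "free" sets, and the set-pair inequality of Bollobás [1] applied to each part.

The shortest earlier route to (1) known to us is an adaptation of the ordering argument for a single intersecting collection. We recall that argument from Erdős and Lovász [5]; see also [7, Problem 13.27] and [2, pp. 93–94]. One encodes the certificates as sets of signed coordinates, reversing the signs for one of the two values, and checks that this gives collections $\mathbf A$ and $\mathbf B$ as above. For each variable one finds a pair with $A\cap B=\{u\}$. (For $\kappa$ one first passes to a minimal kernel.) A random ordering puts $A-\{u\}$ before $u$ and $B-\{u\}$ after it with probability $k!\,k!/(2k+1)!$, and one shows that these events exclude each other.

That proof is also short. Ours does without the encoding, the one-point intersections and the orderings, and the only count it needs is that fixing $r$ coordinates leaves a proportion $2^{-r}$ of the cube. Its bound is also smaller by a factor of order $\sqrt k$ and holds for every range of values. The familiar double count of the edges of the cube along which $f$ changes (cf. Simon [9]) gives only $(k+1)4^k$, which does not reach (1).

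*Remark 3.* The closest predecessor of Theorem 1 is due to Wellens [12, Theorems 3.13 and 3.14], who obtains $\varphi_0(k)\leqslant\frac12\cdot4^k$. He assigns weights to the variables, studies their behavior under restrictions, and argues by induction on the degree of $f$. The variables of a smallest certificate are paid for by the chance that fixing them makes $f$ constant, and we use the same exchange in (3) and (4).

Counting disjoint subcubes underlies an inequality of Tuza [11]. The separation of old and new elements appears in Nagy and Patkós [8, Lemma 3.3], and a linear cost is set against an exponential gain in [6, Lemma 8]. What we believe to be new is the use of a single set $S$ maximal under (2), which removes the weights, the restrictions and the set pairs, and admits partial functions.

*Remark 4.* We claim no numerical record for $\varphi$ or $\kappa$. Tuza's set-pair method [10], which builds on [1], gives the true order $\binom{2k}{k}$ of $\kappa(k+1)$. Iarovikova, Kupavskii, Liu, Lobatskii and Shubin [6] have recently solved Tuza's set-pair problem asymptotically. Their Theorem 14, a weighted inequality to which they devote a separate section, implies that collections $\mathbf A$ and $\mathbf B$ of $(k+1)$-element sets as above have at most $4^k$ different one-point intersections. Together with the reductions in [4], this removes the factor $\frac32$ from Corollary 3. We have not compared our argument with their proof of that inequality.

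*Problem.* Can another choice of $p$ in (2) give a bound of order $\binom{2k}{k}$ with an equally short proof?

## References

1. B. BOLLOBÁS, On generalized graphs, *Acta Math. Acad. Sci. Hungar.* **16** (1965), 447–452.
2. B. BOLLOBÁS, "Combinatorics: Set Systems, Hypergraphs, Families of Vectors, and Combinatorial Probability," Cambridge University Press, 1986.
3. M. CALCZYŃSKA-KARLOWICZ, Theorem on families of finite sets, *Bull. Acad. Polon. Sci. Ser. Math. Astron. Phys.* **12** (1964), 87–89.
4. A. EHRENFEUCHT AND J. MYCIELSKI, Interpolation of functions over a measure space and conjectures about memory, *J. Approximation Theory* **9** (1973), 218–236.
5. P. ERDŐS AND L. LOVÁSZ, Problems and results on 3-chromatic hypergraphs and some related questions, *in* "Infinite and Finite Sets," Vol. II, North-Holland, Amsterdam, 1975, 609–627.
6. E. IAROVIKOVA, A. KUPAVSKII, H. LIU, I. LOBATSKII, AND Y. SHUBIN, Ground sets of intersecting set-pair systems and maximal intersecting families, arXiv:2611.36499, 2026.
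7. L. LOVÁSZ, "Combinatorial Problems and Exercises," 2nd ed., North-Holland, Amsterdam, 1993.
8. Z. L. NAGY AND B. PATKÓS, On the number of maximal intersecting $k$-uniform families and further applications of Tuza's set pair method, *Electron. J. Combin.* **22** (2015), P1.83.
9. H.-U. SIMON, A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions, *in* "Foundations of Computation Theory," Lecture Notes in Computer Science 158, Springer, 1983, 439–444.
10. ZS. TUZA, Critical hypergraphs and intersecting set-pair systems, *J. Combinatorial Theory* (*B*) **39** (1985), 134–145.
11. ZS. TUZA, Inequalities for two set systems with prescribed intersections, *Graphs Combin.* **3** (1987), 75–80.
12. J. WELLENS, Relationships between the number of inputs and other complexity measures of Boolean functions, arXiv:2005.00566, 2020.
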